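# Sharp convergence exponents of MCMC-FEM with coarse-mesh proposals for log-normal diffusion problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze Metropolis–Hastings chains for Bayesian inversion of the Dirichlet problem $-\nabla\cdot(e^u\nabla P)=f$ in two and three dimensions, with proposals from the posterior of a coarser piecewise linear Finite Element discretization. The Gaussian prior is not truncated, and its Cameron–Martin space contains the smooth functions. The data are finitely many integrals of $P$ against square integrable sensors $o_i$, with Gaussian noise.

From every initial state, the independence sampler has total variation error $n^{-\beta+o(1)}$ after $n$ steps, where $\beta\in[0,\infty]$ depends neither on the prior nor on the data. For Galerkin discretizations with a discrete maximum principle we compute the limit of $\beta$ under mesh refinement. It is infinite only if all sensors are multiples of the source. For $f>0$ and one sensor with $o/f$ ranging over $[1,\kappa]$, it equals $16\kappa/((1+\sqrt\kappa)^4-16\kappa)$. It is zero if the sensors miss part of the source, and then the spectral gap of every delayed acceptance chain built on the coarse posterior tends to zero. With one-point quadrature, the error is $\exp(-\Theta((\log\log n)^2))$ on every pair of meshes, unless the coarse forward map vanishes identically. The main tool is a sharp Kantorovich inequality for Galerkin approximations, which is uniform in the coefficient.

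## 1. Introduction

Let $D\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded, connected Lipschitz polyhedron. We wish to infer the coefficient $K=e^u$ in

$$-\nabla\cdot(K\nabla P)=f\ \text{ in }D,\qquad P|_{\partial D}=0, \tag{1.1}$$

under a Gaussian prior $\gamma$ for $u$, from data

$$\delta=\mathcal G(u)+\vartheta\in\mathbb R^k,\qquad \mathcal G(u)=\int_D o\,P\,dx,\qquad \vartheta\sim N(0,\Sigma).$$

The source $f\in L^2(D)$ and the vector of sensors $o\in L^2(D)^k$ are nonzero. After multiplying $o$ and $\delta$ by $\Sigma^{-1/2}$, we may assume $\Sigma=I$. The Finite Element (FE) discretization on mesh level $l$ gives a forward map $\mathcal G^l$ and a posterior

$$\frac{d\gamma^{l,\delta}}{d\gamma}=\frac{e^{-\Phi^l}}{Z^l},\qquad \Phi^l(u)=\tfrac12|\delta-\mathcal G^l(u)|^2. \tag{1.2}$$

The level $l=\infty$ stands for the exact problem.

Hoang and Schwab [12] studied the independence sampler that proposes from $\gamma$. Under regularity assumptions, they proved geometric ergodicity uniformly over fine discretizations, and the root mean square sampling error $O(M^{-1/2})$ for $M$ samples. They also showed that FE discretization changes the posterior by only $O(2^{-l})$ in the Hellinger distance. So $\gamma^{l,\delta}$ looks like a far better proposal than $\gamma$ for a finer level $L>l$. We ask at what rate the resulting chain converges.

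Coarse posteriors are the proposals in delayed acceptance [6, 9, 15] and in the multilevel method of Dodwell et al. [8], whose complexity theorem assumes an $O(1/M)$ mean square error on each level. The analysis in [16] assumes that the weight, the density of the target with respect to the proposal, is bounded. Bounded weights are also assumed in the spectral gap results of [14].

For independence samplers, boundedness of the weight is equivalent to geometric ergodicity [17], and moments of the weight give polynomial rates [7, 18]. Explicit examples show that delayed acceptance can lose geometric ergodicity [2, 19]. Hoang, Quek and Schwab [11] redesigned the multilevel estimator of [13] because exponentials of differences of potentials are not controlled under a Gaussian prior. We know of no previous determination of the tails of the weight $d\gamma^{L,\delta}/d\gamma^{l,\delta}$.

Our results hold for priors whose Cameron–Martin space contains $C^\infty(\bar D)$. They are as follows.

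1. The total variation error is $n^{-\beta+o(1)}$, with $\beta=1/(R^2-1)$. Here $R\ge1$ is the least factor such that $|\mathcal G^l|\le R|\mathcal G^L|$ for all coefficients. Every delayed acceptance chain built on $\gamma^{l,\delta}$ has spectral gap at most $\beta^2/e^2$ (Theorems 2.4 and 2.5).

2. For Galerkin discretizations with a discrete maximum principle, $R$ is at most a constant $R_*$ that depends only on the values taken by $(f,o)$, and $R\to R_*$ as $l\to\infty$ (Theorem 3.4). For $f>0$ and one sensor with $o/f$ ranging over $[1,\kappa]$, $R_*$ is the Kantorovich constant $(1+\sqrt\kappa)^2/(4\sqrt\kappa)$. The sampling rate $M^{-1/2}$ is then lost on fine meshes once $\kappa>11.28\ldots$ (Theorem 4.1).

3. Suppose that one-point quadrature is used, or that the mesh separates sources from sensors. If $\mathcal G^l\not\equiv0$ and $L<\infty$, the error is $\exp(-\Theta((\log\log n)^2))$ (Theorem 4.2).

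These rates concern $n\to\infty$ on fixed meshes. This is the relevant limit for multilevel methods that keep their coarsest meshes as the tolerance decreases. The rates are caused by rare coefficients, so they are compatible with acceptance rates close to one.

Section 2 treats the Markov chains for general homogeneous forward maps. Section 3 proves the Kantorovich inequality, and Section 4 draws the consequences for MCMC-FEM. Appendices A and B construct the coefficients that show sharpness. The positive constants $c$ and $C$ may change between lines. They may depend on $\gamma$ and $\delta$, and on the meshes unless stated otherwise.

## 2. Bayesian inverse problems with homogeneous forward maps

Let $X=C(\bar D)$, with the maximum norm.

**Assumption 2.1.** *The prior $\gamma$ is a Gaussian measure on $X$ whose Cameron–Martin space contains $C^\infty(\bar D)$.*

This assumption is in force throughout. It holds for Matérn fields of every smoothness, and it implies that all balls in $X$ have positive measure. For a ball $B$ and $\psi\in C^\infty(\bar D)$, the Cameron–Martin formula with Jensen's inequality, and Fernique's theorem [3], give

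$$\gamma(B-t\psi)\ge e^{-C(1+t^2)},\qquad \gamma(\|u\|_X>t)\le Ce^{-ct^2}\qquad(t\ge0). \tag{2.1}$$

In this section $\mathcal G^l,\mathcal G^L:X\to\mathbb R^k$ are arbitrary continuous maps with

$$\mathcal G^l(u-t)=e^t\mathcal G^l(u),\qquad \mathcal G^L(u-t)=e^t\mathcal G^L(u)\qquad(t\in\mathbb R). \tag{2.2}$$

We write $\mu=\gamma^{l,\delta}$, $\pi=\gamma^{L,\delta}$, and

$$w=\frac{d\pi}{d\mu}=\frac{Z^l}{Z^L}e^{\Phi^l-\Phi^L},\qquad T(n)=\pi(w>n).$$

The *overshoot* $R\in[1,\infty]$ and the *exponent* $\beta\in[0,\infty]$ are

$$R=\inf\{R'\ge1:\ |\mathcal G^l|\le R'|\mathcal G^L|\text{ on }X\},\qquad \beta=\frac1{R^2-1}. \tag{2.3}$$

For $\beta=\infty$, the notation $n^{-\beta+o(1)}$ means decay faster than every power.

A quantity of interest $\varphi\in\bigcap_{p<\infty}L^p(\pi)$ is called *admissible* if one of the following holds.

- **(Q1)** $\varphi(u)=\Psi(u(x_0))$, where $x_0\in D$ and $\Psi$ is monotone and not constant.
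- **(Q2)** $\varphi$ is continuous, $\varphi(u-t)=e^t\varphi(u)$, and $\varphi$ does not vanish identically on any ball.

Put $\bar\varphi=\varphi-\pi(\varphi)$. In case (Q1), the law of $u(x_0)$ has full support. Hence there is $c_\varphi>0$ with $|\bar\varphi(u)|\ge c_\varphi$ whenever $u(x_0)$ is sufficiently negative. In case (Q2), let $c_\varphi=1$. In both cases, every ball contains a ball $B$ such that

$$|\bar\varphi|\ge c_\varphi\ \text{ on }B-t\quad\text{for all large }t. \tag{2.4}$$

We set $T_\varphi(n)=\pi(w>n,\ |\bar\varphi|\ge c_\varphi)$.

**Proposition 2.2.** *For admissible $\varphi$, both $T(n)$ and $T_\varphi(n)$ are $n^{-\beta+o(1)}$. In particular, $\int w^a\,d\pi$ is finite for $0<a<\beta$ and infinite for $a>\beta$.*

*Proof.* If $R<\infty$, then for every $\varepsilon>0$

$$\Phi^l\le\tfrac12\big(R|\mathcal G^L-\delta|+(R+1)|\delta|\big)^2\le(R^2+\varepsilon)\Phi^L+C. \tag{2.5}$$

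Thus $w>n$ forces $\Phi^L\ge(\log n-C)/(R^2-1+\varepsilon)$. Since $\pi(\Phi^L\ge y)\le e^{-y}/Z^L$, the upper bound follows. For $R=\infty$ the upper bound is trivial.

For the lower bound let $1<R'<R$. By continuity, there are $b>0$ and a ball $B$ satisfying (2.4) on which $|\mathcal G^l|>b>R'|\mathcal G^L|$. Put $y=be^t$. For large $t$, (2.2) gives

$$\Phi^l\ge\tfrac12(y-|\delta|)^2,\qquad \Phi^L\le\tfrac12(y/R'+|\delta|)^2\qquad\text{on }B-t. \tag{2.6}$$

We can therefore achieve $w>n$ on $B-t$ with $y^2=(2+o(1))\log n/(1-R'^{-2})$. For this choice, $t=O(\log\log n)$, and $\Phi^L\le(1+o(1))\log n/(R'^2-1)$ on $B-t$. By (2.1),

$$T_\varphi(n)\ge\pi(B-t)\ge n^{-1/(R'^2-1)-o(1)}.$$

Let $R'\uparrow R$. □

The same moment threshold is familiar for the target $N(0,1)$ and the proposal $N(0,R^{-2})$; see [7, Example 2].

The *independence sampler* at $u$ draws $v\sim\mu$ and accepts it with probability $1\wedge w(v)/w(u)$. Let $p$ be its kernel and $\bar\alpha(u)$ its acceptance probability at $u$. With $c_0=\int(1\wedge w)\,d\mu>0$,

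$$\frac{c_0}{1\vee w(u)}\le\bar\alpha(u)\le\frac1{w(u)}.$$

Consequently, for every $m\ge1$,

$$\omega_n:=\int(1-\bar\alpha)^n\,d\pi\le T(m)+e^{-c_0n/m}. \tag{2.7}$$

For the chain started from $\pi$, define the mean square error

$$e_M(\varphi)^2=\mathbb E\Big|\frac1M\sum_{n=0}^{M-1}\varphi(u^{(n)})-\pi(\varphi)\Big|^2.$$

The next lemma uses the standard coupling for independence samplers [7, 18].

**Lemma 2.3.** *For $u\in X$ and $n\ge w(u)$,*

$$\tfrac12T(2n)\le\|p^n(u,\cdot)-\pi\|_{\rm TV}\le(1-\bar\alpha(u))^n+\omega_n. \tag{2.8}$$

*For $\varphi\in L^r(\pi)$ with $2<r<\infty$,*

$$e_M(\varphi)^2\le\frac CM\sum_{n<M}\omega_n^{1-2/r}. \tag{2.9}$$

*For admissible $\varphi$, also $e_M(\varphi)^2\ge\frac12c_\varphi^2\,T_\varphi(2M)$.*

*Proof.* Let $A=\{w>2n\}$. The chain from $u$ can be in $A$ at time $n$ only if one of its $n$ proposals lies in $A$. This has probability at most $n\mu(A)\le\pi(A)/2$, which gives the lower bound in (2.8).

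Drive chains from $u$ and $\tilde u$ by the same proposals and uniform variables, and suppose $w(u)\ge w(\tilde u)$. Until the first chain accepts, the second keeps a weight of at most $w(u)$. When the first accepts, so does the second, and they meet. The probability of not having met by time $n$ is thus at most $(1-\bar\alpha(u))^n+(1-\bar\alpha(\tilde u))^n$. Taking $\tilde u\sim\pi$ proves the upper bound in (2.8).

Next take independent initial states with law $\pi$. Then $\tilde u^{(n)}$ is independent of $u^{(0)}$, and Hölder's inequality gives

$$|\mathbb E\,\bar\varphi(u^{(0)})\bar\varphi(u^{(n)})|=\big|\mathbb E\,\bar\varphi(u^{(0)})\big(\bar\varphi(u^{(n)})-\bar\varphi(\tilde u^{(n)})\big)\big|\le2\|\bar\varphi\|_{L^r(\pi)}^2(2\omega_n)^{1-2/r}.$$

Summation yields (2.9).

Finally, a chain that starts in $\{w>2M,\ |\bar\varphi|\ge c_\varphi\}$ does not move for $M$ steps with probability at least $(1-1/(2M))^M\ge\frac12$. □

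**Theorem 2.4.** *For every $u\in X$,*

$$\|p^n(u,\cdot)-\pi\|_{\rm TV}=n^{-\beta+o(1)}.$$

*If $\beta>1$, then $e_M(\varphi)^2\le C/M$ for all $\varphi\in\bigcap_{r<\infty}L^r(\pi)$. If $\beta<1$, then $e_M(\varphi)^2=M^{-\beta+o(1)}$ for all admissible $\varphi$.*

*Proof.* Take $m=n^{1-\varepsilon}$ in (2.7) and let $\varepsilon\downarrow0$. Proposition 2.2 gives $\omega_n\le n^{-\beta+o(1)}$. Now apply Proposition 2.2 and Lemma 2.3, with $r$ arbitrarily large. □

More generally, let $q$ be any $\mu$-reversible Markov kernel. Proposing $v\sim q(u,\cdot)$ and accepting with probability $1\wedge w(v)/w(u)$ defines a $\pi$-reversible kernel $p_q$. We call it a *delayed acceptance chain built on $\mu$*. This covers the schemes of [6, 9, 15] with a fixed coarse model and any number of coarse steps. The spectral gap is ${\rm Gap}(p_q)=\inf_F\langle F,(I-p_q)F\rangle_\pi/{\rm Var}_\pi F$.

**Theorem 2.5.** *For every $\mu$-reversible $q$, ${\rm Gap}(p_q)\le\beta^2/e^2$.*

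*Proof.* We adapt the argument that a Poincaré inequality implies exponential moments [1]. Let $a>\beta$ and $F=(w\wedge m)^{a/2}$. If $x=w(v)/w(u)<1$, then

$$0\le F(u)-F(v)\le F(u)(1-x^{a/2})\le\tfrac a2F(u)|\log x|.$$

By reversibility and the bound $x\log^2x\le4/e^2$ on $(0,1)$,

$$\langle F,(I-p_q)F\rangle_\pi=\iint_{w(v)<w(u)}x\,(F(u)-F(v))^2\,q(u,dv)\,\pi(du)\le\frac{a^2}{e^2}\pi(F^2).$$

As $m\to\infty$, Proposition 2.2 gives $\pi(F^2)\to\infty$. For every $m_0$ we have $\pi(F)\le m_0^{a/2}+(\pi(F^2)T(m_0))^{1/2}$. Hence ${\rm Var}_\pi F/\pi(F^2)\to1$. Let $a\downarrow\beta$. □

## 3. Elliptic equations with log-normal coefficients

### 3.1. Finite Element discretization

Let $\{\mathcal T^l\}_{l\ge0}$ be a shape regular sequence of simplicial meshes of $D$, obtained by red refinement. Each simplex has $2^d$ children of equal volume. Among them is a *corner child* at each vertex $z$, spanned by $z$ and the midpoints of the edges at $z$. Let $V^l\subset V^\infty=H^1_0(D)$ be the space of continuous, piecewise linear functions on $\mathcal T^l$.

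Let $K$ be measurable and bounded above and below by positive constants, and put $a_K(v,v')=\int_DK\nabla v\cdot\nabla v'$. For $g\in L^2(D)$, let $P^l[g]\in V^l$ be the Galerkin solution with source $g$. Define

$$B^l(g,g')=\int_Dg'P^l[g],\qquad Q^l(g)=B^l(g,g).$$

The form $B^l$ is symmetric, and

$$Q^l(g)=\max_{v\in V^l}\Big(2\int_Dgv-a_K(v,v)\Big)=\max_{v\in V^l,\ a_K(v,v)\le1}\Big(\int_Dgv\Big)^2. \tag{3.1}$$

Hence $0\le Q^l\le Q^L$ for $l\le L$.

The forward map is $\mathcal G^l=B^l(f,o)$, taken componentwise. It is continuous on $X$ and satisfies (2.2). We write $R_{l,L}$ and $\beta_{l,L}$ for the quantities (2.3).

A functional $\ell(P^L[f])$, with $\ell\in H^{-1}(D)$, is bounded by $Ce^{\|u\|_X}$ and is analytic along lines in $X$. It therefore satisfies (Q2) unless it vanishes identically.

The following assumption is needed only for upper bounds on $R_{l,L}$.

**Assumption 3.1** (discrete maximum principle). *For all $l$ and $K$, $g\ge0$ implies $P^l[g]\ge0$.*

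It holds when no simplex has an obtuse dihedral angle, for instance on Kuhn–Freudenthal meshes. For $l=\infty$ it is the usual maximum principle.

### 3.2. The Kantorovich constant of source and sensors

Let $\mathcal C\subset\mathbb R\times\mathbb R^k$ be the closed convex cone generated by the essential range of $(f,o)$. Define $R_*\in[1,\infty]$ as the infimum of all $R'\ge1$ such that

$$|\mathbb EF|\,|\mathbb EO|\le R'\,|\mathbb E[FO]| \tag{3.2}$$

for all bounded random vectors $(F,O)$ with values in $\mathcal C$. By uniform approximation, it suffices to test random vectors with finitely many values.

**Proposition 3.2.** *Exactly one of the following cases occurs.*

- **(a)** *$o=fr$ with a constant $r\in\mathbb R^k$. Then $R_*=1$.*
- **(b)** *$f$ does not change sign and $o=fr$. Here $r$ is bounded and not a.e. constant on $\{f\ne0\}$, and the convex hull $\mathcal S$ of its essential range there does not contain $0$. Then $1<R_*<\infty$. If $k=1$, then*

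$$R_*=\frac{(1+\sqrt\kappa)^2}{4\sqrt\kappa},\qquad\kappa=\frac{\max_{\mathcal S}|r|}{\min_{\mathcal S}|r|}. \tag{3.3}$$

- **(c)** *Neither (a) nor (b) holds. Then $R_*=\infty$.*

*Proof.* Case (a) is the inequality $(\mathbb EF)^2\le\mathbb EF^2$.

Suppose $\mathcal C$ contains $z_0=(0,O_0)$ with $O_0\ne0$. Choose $(F_1,O_1)\in\mathcal C$ with $F_1\ne0$, and give it and $tz_0$ probability $\frac12$ each. As $t\to\infty$, the left side of (3.2) diverges and the right side is fixed. So $R_*=\infty$. The same argument applies if $\mathcal C$ contains $(F_0,0)$ with $F_0\ne0$.

Assume now that $\mathcal C$ contains no such points. If both $(1,r)$ and $(-1,r')$ lie in $\mathcal C$, then so does their sum, and hence $r'=-r$. In that case $\mathcal C$ is a line, and (a) holds. Otherwise, after a change of sign of $(f,o)$, $\mathcal C$ is the cone over $\{1\}\times\mathcal S$ with $\mathcal S$ compact and convex and $0\notin\mathcal S$. So (a) or (b) holds. This proves (c).

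In case (b), take $f\ge0$. Choose a unit vector $\mathbf n$ with $\mathbf n\cdot r\ge m>0$ on $\mathcal S$. Then $|\mathbb E[FO]|\ge m\,\mathbb EF^2$, so $R_*\le\max_{\mathcal S}|r|/m$.

For an $\mathcal S$-valued random vector $r$ and a bounded random variable $b\ge0$, we claim that

$$|\mathbb E[br]|\;\mathbb Eb\le R_*\,\mathbb E[b^2]\;|\mathbb Er|. \tag{3.4}$$

If $b$ is bounded away from zero, this is (3.2) for $(F,O)=(1,r)/b$, under the law reweighted by $b^2/\mathbb Eb^2$. The general case follows by a limit.

Let $r$ take two values $r'\ne r''$, with probabilities chosen so that $\mathbb Er\cdot(r'-r'')\ne0$. Perturb $b=1$ by a centred variable of size $\varepsilon$. The left side of (3.4) changes at first order in $\varepsilon$, and the right side only at second order. Hence $R_*>1$.

Formula (3.3) is a form of Kantorovich's classical inequality. We may assume $\mathcal S=[r_1,r_2]\subset(0,\infty)$. Put

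$$\sigma=\sqrt{r_1r_2},\qquad \tau=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad Y_\pm=\frac{O\pm\sigma F}2.$$

Then $\mathcal C=\{|Y_-|\le\tau Y_+\}$, and

$$\sigma\,\mathbb EF\,\mathbb EO\le(\mathbb EY_+)^2,\qquad\sigma\,\mathbb E[FO]=\mathbb E[Y_+^2-Y_-^2]\ge(1-\tau^2)\,\mathbb EY_+^2.$$

Equality holds throughout for $Y_+=1$ and $Y_-=\pm\tau$ with equal probabilities. Thus $R_*=1/(1-\tau^2)$, which is (3.3). □

### 3.3. A sharp inequality for Galerkin approximations

Consider a grid of closed cubes of side $s$ in $\mathbb R^d$, each with a label in $\{0,\dots,N\}$. Let $E_j$ be the union of the cubes with label $j$, and let $E=E_1\cup\dots\cup E_N$. Let $\Gamma_j$ be the union of the faces between label $j$ and label $0$. We call the labelling a *network* if:

- $E$ is a compact subset of $D$;
- the cubes of each of $E,E_0,\dots,E_N$ are connected through faces;
- $\Gamma_j\ne\emptyset$ for $j=1,\dots,N$.

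**Proposition 3.3.** *Given a network and $c_1,\dots,c_N>0$ with $\sum c_j=1$, there are measurable coefficients $K_l$, each bounded above and below by positive constants, with the following property. For every $g\in L^2(D)$, the forms computed with $K_l$ satisfy, as $l\to\infty$,*

$$Q^l(g)\to\Big(\int_Eg\Big)^2,\qquad Q^L(g)\to\sum_{j=1}^N\frac1{c_j}\Big(\int_{E_j}g\Big)^2\quad\text{uniformly in }l<L\le\infty.$$

The proof is in Appendix A. Each $E_j$ is a good conductor, grounded through a thin shell of conductance $c_j$. The conductors are separated by walls that level $l+1$ resolves and level $l$ does not.

**Theorem 3.4.** *We have*

$$\liminf_{l\to\infty}\ \inf_{l<L\le\infty}R_{l,L}\ge R_*. \tag{3.5}$$

*Under Assumption 3.1, for every coefficient and all $l<L\le\infty$,*

$$|\mathcal G^l|\le R_*|\mathcal G^L|\qquad\text{if }R_*<\infty. \tag{3.6}$$

*So, under that assumption, $R_{l,L}\le R_*$ and $R_{l,L}\to R_*$ uniformly in $L>l$.*

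*Proof of (3.5).* Let $1\le R'<R_*$. Some random vector violates (3.2), with values $z_1,\dots,z_N\in\mathcal C$ and probabilities $c_j>0$. By Lemma B.1, there are a network and $\varepsilon>0$ such that each $\varepsilon^{-1}\int_{E_j}(f,o)$ is as close to $c_jz_j$ as we please. We may thus arrange that

$$\Big|\int_Ef\Big|\,\Big|\int_Eo\Big|>R'\,\Big|\sum_j\frac1{c_j}\int_{E_j}f\int_{E_j}o\Big|.$$

By Proposition 3.3 and polarization, $|\mathcal G^l|>R'|\mathcal G^L|$ at the coefficient $K_l$, for all large $l$ and all $L>l$.

Approximate $K_l$ almost everywhere by continuous coefficients with the same upper and lower bounds. The solutions on both levels converge in $H^1_0(D)$, so the strict inequality persists. Hence $R_{l,L}\ge R'$.

*Proof of (3.6).* In case (a) this follows from $0\le Q^l(f)\le Q^L(f)$. In case (b), take $f\ge0$ and extend $r$ to $D$ with values in $\mathcal S$. We may assume $\mathcal G^l\ne0$, and then $Q^L(f)>0$. Let $\mathbb E$ refer to the probability density $fP^L[f]/Q^L(f)$ on $D$, so that $\mathcal G^L=Q^L(f)\,\mathbb Er$.

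The linear map $b\mapsto P^L[bf]$ preserves positivity. Therefore $P^L[bf]^2\le P^L[b^2f]\,P^L[f]$ pointwise, for bounded $b$. By the Cauchy–Schwarz inequality and the symmetry of $B^L$,

$$Q^L(bf)\le\int_Db^2fP^L[f]=Q^L(f)\,\mathbb Eb^2. \tag{3.7}$$

Let $Y=r\cdot\mathcal G^l/|\mathcal G^l|$, let $\lambda>0$, and put $b=(Y+\lambda)_+$. Since $Y\le b-\lambda$ and $fP^l[f]\ge0$,

$$|\mathcal G^l|=B^l(f,Yf)\le B^l(f,bf)-\lambda Q^l(f)\le\frac{Q^l(bf)}{4\lambda}\le Q^L(f)\,\frac{\mathbb Eb^2}{4\lambda}. \tag{3.8}$$

The second inequality is $Q^l(bf-2\lambda f)\ge0$. The third uses $Q^l\le Q^L$ and (3.7).

If $\mathbb EY_+^2=0$, then letting $\lambda\downarrow0$ in (3.8) would give $\mathcal G^l=0$. So the continuous function

$$\lambda\mapsto\mathbb Eb^2-2\lambda\,\mathbb Eb=\mathbb E[(Y+\lambda)_+(Y-\lambda)]$$

is positive at $0$ and negative for large $\lambda$. At a zero of this function, $\mathbb E[bY]=\mathbb Eb^2-\lambda\,\mathbb Eb=\frac12\mathbb Eb^2$. By (3.4),

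$$\frac{\mathbb Eb^2}{4\lambda}=\frac{\mathbb Eb}2=\frac{\mathbb E[bY]\,\mathbb Eb}{\mathbb Eb^2}\le R_*|\mathbb Er|.$$

Inserting this in (3.8) proves (3.6). □

**Remark 3.5.** For $k=1$ and $L=\infty$, (3.6) holds for *every* closed subspace $V^l\subset H^1_0(D)$, without Assumption 3.1. With the signs normalized as in the proof of (3.3), put $g_\pm=(o\pm\sigma f)/2$. Then $\sigma\mathcal G^l=Q^l(g_+)-Q^l(g_-)$. Since $|g_-|\le\tau g_+$, the maximum principle gives $Q^\infty(g_-)\le\tau^2Q^\infty(g_+)$. Hence

$$\sigma|\mathcal G^l|\le Q^\infty(g_+)\le\frac{\sigma\mathcal G^\infty}{1-\tau^2}.$$

## 4. MCMC Finite Element Method with coarse-mesh proposals

### 4.1. Convergence exponents under mesh refinement

Let $\beta_*=1/(R_*^2-1)$.

**Theorem 4.1.** *Under Assumption 3.1, $\beta_{l,L}\ge\beta_*$ for all $l<L\le\infty$, and $\beta_{l,L}\to\beta_*$ as $l\to\infty$, uniformly in $L$. In the three cases of Proposition 3.2, the following holds.*

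- **(a)** *The independence sampler is uniformly ergodic, with constants independent of $l$ and $L$.*
- **(b)** *For large $l$, the independence sampler converges polynomially and not geometrically. If $k=1$, then*

$$\beta_*=\frac{16\kappa}{(1+\sqrt\kappa)^4-16\kappa}.$$

*Let $\kappa_c=11.28\ldots$ be the root greater than $1$ of $(1+\sqrt\kappa)^2=4\sqrt{2\kappa}$, and let $\varphi$ be admissible. For $\kappa<\kappa_c$, $e_M(\varphi)=O(M^{-1/2})$ on all pairs of meshes. For $\kappa>\kappa_c$, this bound fails for all large $l$ and all $L>l$.*

- **(c)** *$\beta_{l,L}\to0$ and $\sup_q{\rm Gap}(p_q)\to0$ as $l\to\infty$, uniformly in $L>l$. This conclusion does not require Assumption 3.1.*

*Proof.* All claims except (a) follow from Theorems 2.4, 2.5 and 3.4 and Proposition 3.2. Note that $\beta_*>1$ is equivalent to $R_*<\sqrt2$.

In case (a), $\mathcal G^l$ lies on the segment from $0$ to $\mathcal G^L$. Convexity gives $\Phi^l\le\Phi^L+|\delta|^2/2$. Moreover $Z^L\ge c$ uniformly in $L$, since $|\mathcal G^L|\le Ce^{\|u\|_X}$ with $C$ independent of $L$. So $w\le C$ uniformly, and $p(u,\cdot)\ge\pi/C$ for all $u$. □

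Case (c) occurs whenever $o=0$ and $f\ne0$ on a set of positive measure. An example is $f=1$ observed through local averages that do not cover $D$. The chain that proposes from the prior has spectral gap at least $Z^L\ge c$ on all meshes. In case (c), its gap eventually exceeds that of every delayed acceptance chain built on the coarse posterior.

### 4.2. Logarithmic convergence on fixed meshes

We now fix $0\le l<L<\infty$ and consider two situations.

- **(A)** *One-point quadrature*, as in [12, Remark 4.15]. On each level, $K$ is replaced in each cell by its value at the barycentre. The resulting forward maps are again continuous and satisfy (2.2).
- **(B)** *Separated sources and sensors.* Integration is exact. There are disjoint sets $D_1,D_2$, each a connected union of closed cells of $\mathcal T^l$ that meets $\partial D$, such that $f=0$ outside $D_1$ and $o=0$ outside $D_2$.

Assumption 3.1 is not used in this subsection. If $\mathcal G^l\equiv0$, the coarse posterior is the prior, so we exclude this case.

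**Theorem 4.2.** *Assume (A) or (B), and $\mathcal G^l\not\equiv0$. Then $R=\infty$, and ${\rm Gap}(p_q)=0$ for every $\mu$-reversible $q$. For every $u\in X$ and all large $n$,*

$$e^{-C(\log\log n)^2}\le\|p^n(u,\cdot)-\pi\|_{\rm TV}\le e^{-c(\log\log n)^2}.$$

*The same two-sided bound holds for $e_n(\varphi)$ when $\varphi$ is admissible of type (Q1).*

*Proof.* We construct a ball $B$ and $0\le\psi\in C^\infty(\bar D)$ such that

$$|\mathcal G^l(u-t\psi)|\ge ce^t,\qquad|\mathcal G^L(u-t\psi)|\le C\qquad(u\in B,\ t\text{ large}). \tag{4.1}$$

*Case (A).* Let $\psi=1$ at the barycentres of $\mathcal T^l$, and $\psi=0$ at all other barycentres of $\mathcal T^L$. Then $\mathcal G^l(u-t\psi)=e^t\mathcal G^l(u)$. Choose $B$ so that $|\mathcal G^l|\ge c$ on it.

For $d=3$, the barycentre of a coarse cell lies on an edge of $\mathcal T^{l+1}$. It is not a fine barycentre, so the fine problem does not depend on $t$.

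For $d=2$, only the central descendant of each coarse triangle is affected. If $v\in V^L$ is constant on the three siblings of that descendant, it is constant on the descendant too. The unaffected cells therefore contribute a positive definite form on $V^L$, uniformly for $u\in B$. In both dimensions (4.1) follows.

*Case (B).* Give colour 1 to the vertices of $\mathcal T^l$ in $D_1$, and colour 2 to the others. Give each edge midpoint the larger colour of its endpoints. Let $W$ be the union of the cells of $\mathcal T^{l+1}$ whose vertices carry both colours. No cell of $D_1\cup D_2$ lies in $W$. Each coarse cell has a child outside $W$, namely the corner child at a vertex of largest colour.

Choose a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $W$ and to $0$ on a ball inside each cell of $\mathcal T^L$ outside $W$. Put $\psi=1+2\chi$. Then $e^{u-t\psi}=e^{-t}K'$, where $K'=e^{u-2t\chi}$.

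The map $\mathcal G^l$ depends only on the averages of the coefficient over the cells $T\in\mathcal T^l$. The averages of $K'$ converge to $|T|^{-1}\int_{T\cap\{\chi=0\}}e^u$, uniformly on bounded sets of $u$. These limits can be given arbitrary positive values by the choice of $u$. As $\mathcal G^l\not\equiv0$, there is a ball $B$ on which the first bound in (4.1) holds.

On $V^L$, split $a_{K'}=a_0+a_1$ into the contributions of $D\setminus W$ and $W$. Uniformly for $u\in B$ and $t\ge0$, the form $a_0(v,v)$ is equivalent to $\int_{D\setminus W}|\nabla v|^2$, and $a_1(v,v)\le Ce^{-2t}\|\nabla v\|_{L^2}^2$. If $a_0(v,v)=0$, then $v=0$ on $D_1\cup D_2$. Since $V^L$ is finite dimensional,

$$\Big|\int_Dfv\Big|+\Big|\int_Dov\Big|\le Ca_0(v,v)^{1/2}.$$

So there is a uniformly bounded $P_0\in V^L$ with $a_0(P_0,v)=\int_Dfv$ for all $v\in V^L$.

The form $a_0$ does not couple nodes in cells of colour 1 with nodes in cells of colour 2. The load $f$ acts only on the former. We may therefore take $P_0=0$ on the cells of colour 2, and in particular on $D_2$.

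The level $L$ solution $P$ for $K'$ satisfies $a_{K'}(P-P_0,v)=-a_1(P_0,v)$. Hence

$$\Big|\int_DoP\Big|=\Big|\int_Do(P-P_0)\Big|\le Ca_1(P_0,P_0)^{1/2}\le Ce^{-t}.$$

Multiplying by $e^t$ gives the second bound in (4.1).

*Conclusion.* By (4.1), $R=\infty$, and Theorem 2.5 gives the claim on the gap.

Shifting $B$ by a constant preserves (4.1). Since $\psi\ge0$, for $\varphi$ of type (Q1) we may assume $|\bar\varphi|\ge c_\varphi$ on all the sets $B-t\psi$. For large $t$, on these sets $\Phi^L\le C$ and $\log w\ge ce^{2t}-C$. Taking $t=\frac12\log\log n+C$ in (2.1) yields

$$T(n)\ge T_\varphi(n)\ge e^{-C(\log\log n)^2}.$$

Conversely, $\log w\le\Phi^l+C\le Ce^{2\|u\|_X}$. So (2.1) gives $T(n)\le e^{-c(\log\log n)^2}$ for large $n$. Apply Lemma 2.3, with $m=\sqrt n$ in (2.7). □

For such $\varphi$, reaching $e_M(\varphi)\le\varepsilon$ requires

$$M\ge\exp\Big(\exp\big(c\sqrt{\log(1/\varepsilon)}\,\big)\Big)$$

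steps as $\varepsilon\to0$, even if exact samples from the coarse posterior are free.

**Remark 4.3.** Consider the level correction of [8, Algorithm 2] in the present setting, with the same parameters on both levels and a stationary start. It is the difference of our ergodic average and an average of independent samples from $\mu$. The latter has root mean square error $O(M^{-1/2})$ for square integrable quantities. When $\beta<1$, the correction therefore inherits our lower bounds, and the $O(1/M)$ mean square bound assumed in [8] fails. The model problem of [8] itself has other boundary conditions and level-dependent truncation, which we do not treat.

**Remark 4.4.** Our estimates also decide which repairs work. Suppose the coarse potential is divided by $\theta\ge1$, that is, the coarse noise variance is inflated. By (2.5) and (2.6), the weight is then bounded if $\theta>R^2$ and unbounded if $\theta<R^2$. Thus no inflation suffices under the hypotheses of Theorem 4.2. In case (c) of Theorem 4.1, no fixed inflation suffices on all meshes.

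In contrast, the proposal proportional to $(e^{-\Phi^l}+\varepsilon)\,d\gamma$ has weight at most $(1+\varepsilon)/(\varepsilon Z^L)$. This is the defensive mixture of Hesterberg [10], used for multilevel proposals in [20].

## 5. Concluding remarks

The Hellinger distance between FE posteriors does not control the convergence rate of a chain that uses one as a proposal for another. That rate is governed by the worst-case overshoot of the coarse forward map. For Galerkin methods with a maximum principle, the overshoot tends to a Kantorovich constant of the source and the sensors.

We used homogeneous Dirichlet conditions, square integrable sensors and an untruncated prior. The scaling (2.2) is essential. If a positive constant is added to $e^u$, as [12] permits, the forward maps are bounded, and so is the weight.

We have not decided the mean square rate at $\beta=1$, nor determined the constants in Theorem 4.2. We have also not estimated how many steps pass before the slow rates become visible on a given mesh.

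## 6. Appendix A: Proof of Proposition 3.3

The shells below are in the spirit of thin-layer reinforcement [4] and of the realization of Dirichlet forms by high-contrast media [5]. The additional requirement here is that two consecutive meshes see different limits. In this appendix, constants do not depend on $l$.

Let $h$ be the largest diameter in $\mathcal T^l$, and put $\eta=h^{3/4}$. We take $l$ large, so that $h\ll\eta\ll s$.

**The coefficient.** Let $\rho(x)$ be the distance from $x$ to $E$ in the maximum norm. Let $j(x)\in\{1,\dots,N\}$ be the smallest index of a nearest set $E_j$. Define:

- the shell $S=\{0<\rho<\eta\}$;
- the union $\Gamma'$ of the faces between different nonzero labels;
- the set $J$ of points of $D$ that have at least two coordinates within $4\eta$ of the grid hyperplanes.

Then $|J|=O(\eta^2)$. In $\{\rho<4\eta\}\setminus J$, the function $j(\cdot)$ is locally constant off $\Gamma'$. In $S\setminus J$, $\rho$ is the distance to a face of $\Gamma_{j(x)}$.

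Colour each vertex $z$ of $\mathcal T^l$ by $j(z)$, and each edge midpoint by the larger colour of its endpoints. Call a cell of $\mathcal T^{l+1}$ *mixed* if it meets $\{\rho<2\eta\}$ and its vertices do not all have the same colour. Let $W$ be the union of the mixed cells.

The function $j(\cdot)$ is not constant on the parent of a mixed cell. So $W$ lies within distance $h$ of $J\cup\Gamma'$, and $|W|=O(h)$. As in Section 4.2, every coarse cell has a child that is not mixed. Set

$$K_l=\begin{cases}\eta^2&\text{on }W,\\ \eta\,c_{j(x)}/|\Gamma_{j(x)}|&\text{on }S\setminus W,\\ \eta^{-1}&\text{elsewhere,}\end{cases}$$

and write $a=a_{K_l}$. Note that $K_l\ge\eta^2$.

**Lower bounds.** Let $\theta\in V^l$ be the nodal interpolant of

$$\min\{1,\ (\eta-h-\rho)_+/(\eta-2h)\}.$$

Then $\theta=1$ on $E$, $\theta=0$ on $\{\rho\ge\eta\}$, and $|\nabla\theta|\le C/\eta$. On $S$ we have $|\nabla\theta|=(\eta-2h)^{-1}$, except within distance $h$ of $J$ or of the level sets $\{\rho=h\}$ and $\{\rho=\eta-h\}$. The exceptional set has measure $O(h)$. The part of $S\setminus J$ where $j(x)=j$ has measure at most $\eta|\Gamma_j|$. Hence

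$$a(\theta,\theta)\le\sum_jc_j\frac{\eta^2}{(\eta-2h)^2}+O(h/\eta)=1+o(1).$$

Since $\theta\to\mathbf 1_E$ in $L^2(D)$, (3.1) gives $\liminf Q^l(g)\ge(\int_Eg)^2$.

For $y\in\mathbb R^N$, let $v\in V^{l+1}$ have the value $y_j\theta(z)$ at each node $z$ of colour $j$. On a cell that is not mixed, either $v=\theta=0$, or $v=y_j\theta$ with $j$ the common colour. In $\{\rho<2\eta\}$, at distance more than $h$ from $J\cup\Gamma'$, that colour is $j(x)$. On $W$ we have $|\nabla v|\le C/h$. Therefore

$$a(v,v)\le\sum_jc_jy_j^2+o(1)+O(\eta^2h^{-2}|W|)=\sum_jc_jy_j^2+o(1).$$

Also $v\to\sum_jy_j\mathbf 1_{E_j}$ in $L^2(D)$. Maximizing over $y$ in (3.1), we obtain

$$\liminf Q^{l+1}(g)\ge\sum_jc_j^{-1}\Big(\int_{E_j}g\Big)^2. \tag{A.1}$$

**Upper bounds.** Let $v\in H^1_0(D)$ satisfy $a(v,v)\le1$, and extend it by zero. All error terms below are uniform in $v$.

The *core* of a cube consists of its points at distance at least $5\eta$ from its boundary. A *bridge* is the convex hull of the cores of two cubes with a common face. Bridges stay at distance at least $\eta$ from $J$. So $W$ meets only the bridges across $\Gamma'$. The shell meets only the bridges across some $\Gamma_j$, and it meets each of these in a slab of thickness $\eta$.

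On a bridge between equal labels, $K_l=\eta^{-1}$, and hence $\int|\nabla v|^2\le\eta$ there. Apply Poincaré's inequality on these boxes, and use that each label class is connected through faces. Only finitely many cubes are needed, one of them outside $\bar D$. We obtain numbers $y_0=0,y_1,\dots,y_N$ with

$$\|v-y_j\|_{L^2({\rm core})}\le C\eta^{1/2}\quad\text{for each core with label }j. \tag{A.2}$$

Consider a bridge across $\Gamma_j$. Removing the slab leaves two boxes. Each contains a core, and $K_l=\eta^{-1}$ on both. By the trace inequality, the traces of $v$ on the two sides of the slab differ from $y_j$ and from $0$, respectively, by $O(\eta^{1/2})$ in $L^2$. By the Cauchy–Schwarz inequality in the normal direction, the energy in the slab is at least

$$\frac{c_j}{|\Gamma_j|}\Big((s-10\eta)^{(d-1)/2}|y_j|-C\eta^{1/2}\Big)_+^2.$$

The slabs are disjoint, and $\Gamma_j$ has $|\Gamma_j|/s^{d-1}\ge1$ faces. Summing gives

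$$\sum_jc_jy_j^2\le1+o(1). \tag{A.3}$$

The part $D'$ of $D$ outside the cores has measure $O(\eta)$. It is covered by boundedly many boxes, each of which is moved into a core by a translation $\xi$ with $|\xi|\le C\eta$. Since $K_l\ge\eta^2$,

$$\|v(\cdot+\xi)-v\|_{L^2}\le|\xi|\,\|\nabla v\|_{L^2}\le C.$$

So $\|v\|_{L^2(D')}\le C$, while $\|g\|_{L^2(D')}\to0$. With (A.2), this shows that

$$\int_Dgv=\sum_jy_j\int_{E_j}g+o(1). \tag{A.4}$$

By (3.1), (A.3) and (A.4), $\limsup Q^\infty(g)\le\sum_jc_j^{-1}(\int_{E_j}g)^2$. Together with (A.1) and $Q^{l+1}\le Q^L\le Q^\infty$, this proves the second limit in Proposition 3.3.

Finally let $v\in V^l$, and consider a bridge across $\Gamma'$. Every coarse cell that meets it lies in $E$, and so has a child on which $K_l=\eta^{-1}$. As $\nabla v$ is constant on the coarse cell, $\int|\nabla v|^2\le2^d\eta$ on the bridge. The values $y_j$ at its two ends thus differ by $O(\eta^{1/2})$.

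Because $E$ is connected through faces, $y_1,\dots,y_N$ all agree up to $o(1)$. Now (A.3) and (A.4) give $\limsup Q^l(g)\le(\int_Eg)^2$. □

## 7. Appendix B: Construction of networks

**Lemma B.1.** *For $z_1,\dots,z_N\in\mathcal C$ and $\tau>0$, there are a network and $\varepsilon>0$ such that $|\varepsilon^{-1}\int_{E_j}(f,o)-z_j|<\tau$ for all $j$.*

*Proof.* Each point of the essential range of $(f,o)$ is a limit of values at Lebesgue points, and these can be chosen outside any given finite set. So each $z_j$ is within $\tau/3$ of a nonempty finite sum $\sum_m\alpha_{jm}(f,o)(x_{jm})$, where $\alpha_{jm}>0$ and the $x_{jm}\in D$ are distinct Lebesgue points.

Let $B_{jm}$ be the closed ball of volume $\varepsilon\alpha_{jm}$ centred at $x_{jm}$. Fix $\varepsilon$ so small that these balls are disjoint, lie in $D$, and satisfy

$$\Big|\varepsilon^{-1}\sum_m\int_{B_{jm}}(f,o)-z_j\Big|<2\tau/3.$$

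List the balls in order of increasing $j$. Since $d\ge2$, consecutive balls can be joined by disjoint polygonal arcs in $D$ that meet the balls only at their endpoints. The resulting compact set $Y$ is a chain without loops, and $\mathbb R^d\setminus Y$ is connected. Let $Y_j$ consist of the balls $B_{jm}$ with index $j$ and the arcs between them.

On a grid of side $s$, give label $0$ to the cubes that are joined to infinity through faces by cubes missing $Y$. Let $E$ be the union of the other cubes. Then $E$ and $E_0$ are connected through faces. Every compact subset of $\mathbb R^d\setminus Y$ can be joined to infinity at positive distance from $Y$. So $E$ lies in any prescribed neighbourhood of $Y$ once $s$ is small.

For small $s$, no cube meets two of the sets $Y_j$. Give label $j$ to the cubes that meet $Y_j$. Label the remaining cubes of $E$ one at a time, each with the label of an already labelled cube of $E$ that shares a face with it. Each $E_j$ is then connected through faces.

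Fix a path from a point of $\partial B_{j1}$ to infinity that otherwise avoids $Y$. For small $s$, the cubes meeting this path meet $Y$ only in $B_{j1}$. Following them inwards from infinity, the first cube of $E$ encountered has label $j$. Hence $\Gamma_j\ne\emptyset$.

Finally, the symmetric difference of $E_j$ and $\bigcup_mB_{jm}$ has measure tending to zero with $s$. □
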